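\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vecl}{\operatorname{vecl}}
\newcommand{\dg}{\operatorname{dg}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathcal{E}}

\title{A Randomized Fisher Transformation for Large, Well-Conditioned Correlation Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a randomized estimator of $\gamma=\vecl(\log C)$ whose $n(n-1)/2$ elements are jointly Gaussian about their true values, up to a total variation error that is exponentially small in $n$. It requires $T\geq Kn$ independent Gaussian observations and a correlation matrix, $C$, with eigenvalues bounded away from zero and infinity. For a large constant $K$, its covariance matrix is arbitrarily close to the classical asymptotic one. We show that this is impossible with $T=o(n)$ observations. In the range $T/n\to\infty$, the usual estimator is Gaussian for all such $C$ only if $T/n^{3}\to\infty$. Conversely, under an additional stability condition, one Gaussian draw of $\gamma$ can be turned into a Wishart correlation matrix, with the same accuracy, by a rule that does not depend on $C$.
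\end{abstract}

\noindent\textit{Keywords:} Fisher Transformation, Random Correlation Matrix, Wishart Distribution, Comparison of Experiments.

\noindent\textit{JEL Classification:} C10; C13; C15

\section{Introduction}

Fisher (1921) turned inference about one correlation into inference about the mean of a Gaussian variable with known variance. Archakov and Hansen (2021) extended his transformation to an $n\times n$ correlation matrix by taking the off-diagonal elements, $\gamma$, of the matrix logarithm. Archakov, Hansen, and Luo (2024) use this parameterization to generate random correlation matrices, and they argue that a Gaussian $\gamma$ can imitate a sample correlation matrix computed from $T$ observations. Behind this work is the hope that a sample correlation matrix and a Gaussian vector centered at $\gamma$ are interchangeable. The supporting limit theory keeps $n$ fixed. In high dimensions there is reason for doubt, because a Wishart matrix can be distinguished from a Gaussian matrix unless $T$ is much larger than $n^{3}$.

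We show that the two are nearly interchangeable as soon as $T$ is a large multiple of $n$, provided that the transformation is randomized. We assume throughout that the data are Gaussian and that the population correlation matrix is well-conditioned. From the sample correlation matrix we construct a vector that is Gaussian, is centered at the true $\gamma$, and has an observable covariance matrix close to the classical one. The statement concerns the joint distribution of all elements, and the total variation error is exponentially small in $n$. At the cost of a constant factor in the variance, the errors can be made independent and identically distributed. Every procedure for a vector of normal means can then be applied to a large correlation matrix with essentially its exact finite-sample properties.

The construction also runs in the opposite direction, from a Gaussian $\gamma$ to a Wishart correlation matrix, if the inverse parameterization is stable. Two further results show what is gained and what cannot be improved. In the range $T/n\to\infty$, the uncorrected transformation has the threshold $T/n^{3}\to\infty$. And no statistic of any kind can be Gaussian with nearly the classical variance, uniformly near the identity matrix, unless $T/n\to\infty$.

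Section 2 states these results and describes the construction. Section 3 extends them to other functions of a covariance matrix, Section 4 compares them with earlier work, and Section 5 concludes. The proofs are in Appendix A, and Appendix B verifies some properties of the matrix logarithm.

\section{Gaussian Log-Correlations: A New Transformation}

Let $X_{1},\ldots,X_{T}$ be independent $N_{n}(0,\Sigma)$ vectors and set $S=T^{-1}\sum_{t}X_{t}X_{t}'$. The correlation matrices of $\Sigma$ and $S$ are $C$ and $\hat{C}$. The variances are unknown and unrestricted.\footnote{An unknown mean is handled by centering the data and replacing $T$ by $T-1$.} Write
\[
\gamma(C)=\vecl(\log C)\in\mathbb{R}^{d},\qquad d=n(n-1)/2,
\]
where $\vecl$ stacks the elements below the diagonal. Archakov and Hansen (2021) proved that this is a bijection from the non-singular correlation matrices onto $\mathbb{R}^{d}$, and we denote its inverse by $C(\gamma)$. For fixed $n$, the usual estimator, $\hat{\gamma}=\gamma(\hat{C})$, satisfies $\sqrt{T}(\hat{\gamma}-\gamma(C))\to N(0,V_{\gamma}(C))$ in distribution.

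Let $\|\cdot\|$ be the spectral norm, and let $\mathcal{C}_{\kappa}$ be the set of $n\times n$ correlation matrices with eigenvalues in $[1/\kappa,\kappa]$. On this set the eigenvalues of $V_{\gamma}(C)$ lie between two positive constants, and $\|V_{\gamma}(C)-I\|\leq c\|C-I\|$. These constants depend only on $\kappa$, see Appendix B.

A \emph{randomized function} of an observation is a function of that observation and of independent random numbers. It may not depend on the unknown parameter. We write $Y\approx_{\delta}P$ if the distribution of $Y$ is within $\delta$ of $P$ in total variation.

\begin{thm}[Gaussian transformation]\label{thm:main}
For every $\kappa\geq1$ and $\eta\in(0,1)$ there is a constant $K=K(\kappa,\eta)$ such that the following holds for all $n\geq2$ and $T\geq Kn$.
\begin{enumerate}
\item[(i)] There is a randomized function $(\tilde{\gamma},\tilde{V})$ of $\hat{C}$ such that, for every $C\in\mathcal{C}_{\kappa}$,
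\[
\sqrt{T}\,\tilde{V}^{-1/2}\bigl(\tilde{\gamma}-\gamma(C)\bigr)\approx_{\eta^{n}}N(0,I_{d})
\qquad\text{and}\qquad
\Pr\bigl(\|\tilde{V}-V_{\gamma}(C)\|>\eta\bigr)\leq\eta^{n}.
\]
\item[(ii)] For any given $d\times d$ matrix $V$ there is a randomized function $\tilde{\gamma}$ of $\hat{C}$ such that
\[
\tilde{\gamma}\approx_{\eta^{n}}N\bigl(\gamma(C),V/T\bigr)
\]
for every $C\in\mathcal{C}_{\kappa}$ with $V\succeq V_{\gamma}(C)+\eta I$.
\end{enumerate}
\end{thm}

No sparsity or other structure is imposed on $C$. Since $V_{\gamma}(C)$ is bounded on $\mathcal{C}_{\kappa}$, we can take $V=vI$ in part (ii).

\begin{cor}\label{cor:iid}
There is a constant $v=v(\kappa)$ such that, for $T\geq K(\kappa,\eta)n$, a randomized function of $\hat{C}$ satisfies $\tilde{\gamma}\approx_{\eta^{n}}N(\gamma(C),vI/T)$ for every $C\in\mathcal{C}_{\kappa}$.
\end{cor}

For example, the confidence ball for $\gamma(C)$ based on the $\chi_{d}^{2}$ distribution has its nominal coverage to within $\eta^{n}$. The same error bound applies to the size and power of any test, to the false discovery rate of any multiple testing rule, and to the risk of any estimator under a loss with values in $[0,1]$.

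\subsection{Emulating the Wishart Method}

Next we start from a Gaussian vector and produce a sample correlation matrix. Let $\mathcal{I}_{\gamma}(C)$ be the Fisher information about $\gamma$ in one observation from $N_{n}(0,C(\gamma))$, so that $\mathcal{I}_{\gamma}(I)=I$. Define the $n\times n$ matrix $H(C)$ by
\[
H_{ij}(C)=\int_{0}^{1}[C^{t}]_{ij}[C^{1-t}]_{ij}\,\mathrm{d}t .
\]
This is the Jacobian of the diagonal of $C$ with respect to the diagonal of $\log C$. Let $\|\cdot\|_{\infty}$ denote the largest absolute row sum.

\begin{thm}[Emulation]\label{thm:emulate}
For every $\kappa\geq1$ and $\eta\in(0,1)$ there is a constant $K=K(\kappa,\eta)$ with the following property. Let $T\geq Kn$ and $0\preceq V\preceq\kappa I$. There is a randomized function that maps $Y\sim N(\gamma(C),V/T)$ to
\[
(X_{1},\ldots,X_{T})\approx_{\eta^{n}}N_{n}(0,C)^{\otimes T},
\]
for every $C\in\mathcal{C}_{\kappa}$ with $\|H(C)^{-1}\|_{\infty}\leq\kappa$ and $V^{1/2}\mathcal{I}_{\gamma}(C)V^{1/2}\preceq(1-\eta)I$.
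\end{thm}

The sample correlation matrix of the output is therefore within $\eta^{n}$ of a Wishart correlation matrix with target $C$, although the rule is not told what $C$ is. The condition on $H(C)$ holds with $\kappa=2$ throughout $\mathcal{C}_{3/2}$. For a suitable $\kappa$, it also holds for well-conditioned block diagonal matrices with blocks of bounded size.

Near the identity matrix, both $V_{\gamma}(C)$ and $\mathcal{I}_{\gamma}(C)$ are close to $I$. There, Theorems \ref{thm:main} and \ref{thm:emulate} say that $T$ observations and one draw from $N(\gamma(C),I/T)$ can each be converted into the other, at the cost of a small fraction of the sample size.

\subsection{The Uncorrected Transformation}

One could instead use $\hat{\gamma}$ as it is, or generate $C(\gamma)$ directly from a Gaussian $\gamma$. These two procedures have the same total variation error, because $\gamma(\cdot)$ is a bijection. They require a far larger sample.

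\begin{thm}\label{thm:plugin}
Let $n\to\infty$ and $T/n\to\infty$.
\begin{enumerate}
\item[(i)] If $T/n^{3}\to\infty$, then $\hat{\gamma}\approx_{o(1)}N(\gamma(C),V_{\gamma}(C)/T)$ uniformly over $C\in\mathcal{C}_{\kappa}$, for each fixed $\kappa$.
\item[(ii)] If $T=O(n^{3})$ and $C=I$, then the total variation distance from the distribution of $\hat{\gamma}$ to the set of all Gaussian distributions on $\mathbb{R}^{d}$ has a positive lower limit.
\end{enumerate}
\end{thm}

The obstruction in (ii) is skewness, which shows in the sum of $[\log\hat{C}]_{ij}[\log\hat{C}]_{jl}[\log\hat{C}]_{li}$ over distinct indices. It cannot be removed by a better choice of mean or covariance matrix.

\subsection{A Lower Bound for the Sample Size}

The linear sample size in Theorem \ref{thm:main} cannot be improved, even if the variances are known.

\begin{thm}\label{thm:lower}
Let $T\to\infty$ and $n/T\to y\in(0,\infty]$, and fix $\rho\in(0,1)$. Suppose that a randomized function of $T$ observations from $N_{n}(0,C)$ satisfies $\tilde{\gamma}\approx_{o(1)}N(\gamma(C),V/T)$ uniformly over $\|C-I\|\leq\rho$, where $V$ does not depend on $C$. Then
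\[
\liminf V_{11}\geq1+y/4 .
\]
\end{thm}

So bounded variances are impossible when $T=o(n)$. Combining Theorem \ref{thm:main}(ii) with Theorem \ref{thm:lower}, applied along subsequences, gives the exact threshold.

\begin{cor}\label{cor:iff}
Let $n,T\to\infty$. Then $T/n\to\infty$ if and only if, for every $v>1$, there are a $\rho>0$ and randomized functions of the data such that $\tilde{\gamma}\approx_{o(1)}N(\gamma(C),vI/T)$ uniformly over $\|C-I\|\leq\rho$.
\end{cor}

\subsection{How the Randomization Works}

Let $\eps=\sqrt{n/T}$, $\nu=n^{2}/2$, and $\tau=\tr/n$. Let $G$ be a symmetric matrix with independent centered Gaussian elements, of variance $1/n$ off the diagonal and $2/n$ on it. A small part of the sample is used to whiten the rest. We may then write $\Sigma^{-1}=I-\eps\theta$ and $S=I+\eps x$, where $\|\theta\|$ is bounded. Up to a constant, the density of $x$ is that of $\theta+G$ multiplied by $\exp\{-\nu[a(x)+\bar{a}(\theta)]\}$, where
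\begin{equation}\label{eq:wishart}
a(x)=\tfrac{n+1}{n}\,\tau\log(I+\eps x)-\eps^{-2}\tau\,\ell(\eps x),\qquad
\bar{a}(\theta)=-\eps^{-2}\tau\,\ell(-\eps\theta),
\end{equation}
and $\ell(u)=\log(1+u)-u+u^{2}/2$.

Take $b\in(0,1)$ and $s=\sqrt{1-b^{2}}$. If $x$ were exactly $\theta+G$, then $z=bx+sg$, with $g$ an independent copy of $G$, would be distributed as $b\theta+G$. We keep the formula $z=bx+sg$ but draw $g$ from a non-Gaussian distribution that cancels the non-Gaussian part of $x$, for all $\theta$ at once. To first order in $\eps$, the Gaussian density of $g$ is multiplied by
\[
\exp\Bigl\{-\nu\eps\Bigl[\tfrac{1}{3}\tau(x^{3}-m^{3})+\tfrac{n+1}{n}\,\tau(m/s^{2}-x)\Bigr]\Bigr\},\qquad m=x-bg/s,
\]
and restricted to a ball in the spectral norm. The complete rule is (\ref{eq:J})--(\ref{eq:kernel}) below. A second step of the same kind removes the nonlinearity of the map from $\theta$ to $\gamma$.

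The exponent is a power series in $\eps$, and it need not converge. The main step in the proof shows that its first $n$ coefficients grow only geometrically, at a rate that does not depend on $n$. The theorems use these $n$ terms. Stopping after $k\leq n$ terms adds at most $n^{2}(Kn/T)^{(k+1)/2}$ to the error. If $T\geq n^{1+\xi}$ for some $\xi>0$, a polynomial exponent of fixed degree therefore gives a vanishing error.

\section{Other Transformations of the Covariance Matrix}

Theorems \ref{thm:main} and \ref{thm:emulate} use only one property of the parameterization. Let $\Sym$ and $\Sym_{\mathbb{C}}$ be the real and the complex symmetric $n\times n$ matrices. Adjoints and covariance operators on $\Sym$ refer to the inner product $\frac{1}{2}\tr(xz)$, which we extend bilinearly to $\Sym_{\mathbb{C}}$. On matrices with zero diagonal, it is the usual inner product of $\vecl x$ and $\vecl z$.

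\begin{defn}
A map $F$ from an open subset of $\Sym$ to $\Sym$ is \emph{$M$-regular} at $\Sigma$ if it extends holomorphically to $\{Z\in\Sym_{\mathbb{C}}:\|Z-\Sigma\|<1/M\}$ and satisfies there
\[
\|F(Z)\|\leq M,\qquad\|DF(Z)h\|\leq M\|h\|,\qquad\|DF(Z)^{*}h\|\leq M\|h\|\qquad\text{for all }h\in\Sym_{\mathbb{C}}.
\]
\end{defn}

Let $V_{F}(\Sigma)$ be the covariance operator of $DF(\Sigma)[\Sigma^{1/2}Z\Sigma^{1/2}]$ with $Z\sim N(0,I)$ on $\Sym$. This is the delta-method covariance of $F(S)$. For a model $\Sigma=\Psi(\vartheta)$ with $\vartheta\in\Sym$, the Fisher information $\mathcal{I}(\vartheta)$ is the quadratic form $h\mapsto\frac{1}{2}\tr\{(\Sigma^{-1}D\Psi(\vartheta)h)^{2}\}$.

\begin{thm}\label{thm:general}
For every $M\geq1$ and $\eta\in(0,1)$ there is a constant $K=K(M,\eta)$ such that the following holds when $T\geq Kn$.
\begin{enumerate}
\item[(a)] Given $F$, both parts of Theorem \ref{thm:main} hold with $S$, $F(\Sigma)$, and $V_{F}(\Sigma)$ in place of $\hat{C}$, $\gamma(C)$, and $V_{\gamma}(C)$. They hold for every $\Sigma$ with eigenvalues in $[1/M,M]$ at which $F$ is $M$-regular.
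\item[(b)] Given $\Psi$ and $0\preceq V\preceq MI$, a randomized function maps $Y\sim N(\vartheta,V/T)$ to $(X_{1},\ldots,X_{T})\approx_{\eta^{n}}N_{n}(0,\Psi(\vartheta))^{\otimes T}$. This holds for every $\vartheta$ such that $\Psi$ is $M$-regular at $\vartheta$, $\Psi(\vartheta)$ has eigenvalues in $[1/M,M]$, and $V^{1/2}\mathcal{I}(\vartheta)V^{1/2}\preceq(1-\eta)I$.
\end{enumerate}
\end{thm}

\subsection{The Logarithm and the Inverse}

For $F(\Sigma)=\log\Sigma$, the eigenvalues of $V_{F}(\Sigma)$ are
\[
\lambda_{i}\lambda_{j}\Bigl(\frac{\log\lambda_{i}-\log\lambda_{j}}{\lambda_{i}-\lambda_{j}}\Bigr)^{2}\leq1,
\]
where the $\lambda_{i}$ are the eigenvalues of $\Sigma$ and the value is one if $\lambda_{i}=\lambda_{j}$. Hence, for $T\geq K(\kappa,\eta)n$, a single rule turns $S$ into a matrix within $\eta^{n}$ of $N(\log\Sigma,(1+\eta)I/T)$, for all $\Sigma$ with eigenvalues in $[1/\kappa,\kappa]$. The variance does not depend on $\kappa$. The precision matrix and the matrix of partial correlations are also regular functions of such $\Sigma$.

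\subsection{Perturbations of the Identity Matrix}

If $F$ and $\Psi$ are the identity map, then $V_{F}\preceq\|\Sigma\|^{2}I$ and $\mathcal{I}\preceq\|\Sigma^{-1}\|^{2}I$. Suppose that $\Sigma=I+A$, where $\|A\|$ is small and $T/n$ is large. The sample and the additive model $A+\sqrt{n/T}\,G$ can then be converted into each other with a small relative loss in $T$. The rules do not depend on $A$, which can have any rank and need not be sparse.

\section{Existing Gaussian Approximations}

\subsection{Fixed Dimension}

The limit distribution of $\hat{\gamma}$ for fixed $n$ is due to Archakov and Hansen (2021), and Archakov and Hansen (2026) study its finite-sample behavior. The proposal to imitate empirical and Wishart correlation matrices with a Gaussian $\gamma$ is in Archakov, Hansen, and Luo (2024, sections 2.6 and 4.6 of the 2022 preprint). Theorem \ref{thm:plugin} determines when this works for the entire matrix, and Theorem \ref{thm:emulate} gives a modification that works for $T\geq Kn$. Theorem \ref{thm:plugin}(ii) does not rule out good approximations for a few elements at a time.

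\subsection{Wishart Matrices in High Dimensions}

Jiang and Li (2015) and Bubeck, Ding, Eldan, and R\'acz (2016) proved that, for $\Sigma=I$,
\begin{equation}\label{eq:known}
\sqrt{T/n}\,(S-I)\text{ is within }o(1)\text{ of }G\text{ in total variation if }T/n^{3}\to\infty .
\end{equation}
The latter paper uses sums over triangles to detect the difference below this threshold, and Theorem \ref{thm:plugin} adapts both ideas to $\hat{\gamma}$. Ch\'etelat and Wells (2019) describe the non-Gaussian approximations that apply between the orders $n$ and $n^{3}$. These results concern one known distribution. In Theorem \ref{thm:main}, one rule must work for a family of distributions with about $n^{2}/2$ unknown parameters.

\subsection{Bias Reduction}

Koltchinskii (2021) constructs efficient and asymptotically normal estimators of a scalar $\tr(f(\Sigma)B)$ when $n\leq T^{\alpha}$ for some $\alpha<1$. He needs only finite smoothness of $f$, whereas we assume analyticity. In return, Theorem \ref{thm:general} covers $n$ proportional to $T$ and gives the joint distribution of the whole matrix in total variation.

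\subsection{Reductions Between Statistical Models}

Comparing experiments by randomization, and localizing with a pilot estimator, are standard in the theory of Le Cam (1986). The closest results that we know concern a sparse rank-one perturbation of the identity. Brennan and Bresler (2019) give reductions into that covariance model, and Bresler and Harbuzova (2025) reduce it to the additive Gaussian model. Their reductions run in polynomial time, which we do not claim for ours. We know of no earlier reduction that covers all well-conditioned covariance matrices at proportional sample size with a nearly unchanged noise level.

Inverting Gaussian smoothing to obtain unbiased estimators goes back to Kolmogorov (1950). Lou, Bresler, and Pananjady (2024) construct reductions by finding a signed kernel that is nearly positive. We instead expand the logarithm of the kernel, so that positivity is automatic. The change of variables in Lemma \ref{lem:integral} is the flow of Moser (1965), solved order by order as in L\"uscher (2010). Dimension-free perturbation theory for matrix integrals was developed by Guionnet and Maurel-Segala (2006) and, in the form of transport maps, by Guionnet and Shlyakhtenko (2014). Our estimate is in their spirit. It allows complex perturbations that are not rotation invariant, and both features are needed here.

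\section{Summary}

For Gaussian data with a well-conditioned correlation matrix, a sample size that is a large multiple of the dimension is enough to reduce inference about $\gamma(C)$ to a Gaussian location problem. The loss in variance is arbitrarily small, and the error in distribution is exponentially small. The order of the sample size is optimal, and it compares with a cubic order for the uncorrected transformation. Under a stability condition the reduction can be reversed.

The results have limits. The transformation is randomized, we have not tracked the constant $K$, and we have not evaluated the procedure numerically. Non-Gaussian data and eigenvalues that grow with $n$, as in a strong factor model, are not covered.

\section*{References}
{\footnotesize
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Archakov, I. and Hansen, P. R. (2021), A new parametrization of correlation matrices, \emph{Econometrica} 89, 1699--1715.
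\item Archakov, I. and Hansen, P. R. (2026), The generalized Fisher transformation: Finite-sample properties and inference, arXiv:2606.13864.
\item Archakov, I., Hansen, P. R. and Luo, Y. (2024), A new method for generating random correlation matrices, \emph{Econometrics Journal} 27, 188--212. Preprint arXiv:2210.08147.
\item Brennan, M. and Bresler, G. (2019), Optimal average-case reductions to sparse PCA: From weak assumptions to strong hardness, \emph{Conference on Learning Theory}.
\item Bresler, G. and Harbuzova, A. (2025), Computational equivalence of spiked covariance and spiked Wigner models via Gram--Schmidt perturbation, \emph{Symposium on Theory of Computing}.
\item Bubeck, S., Ding, J., Eldan, R. and R\'acz, M. Z. (2016), Testing for high-dimensional geometry in random graphs, \emph{Random Structures \& Algorithms} 49, 503--532.
\item Ch\'etelat, D. and Wells, M. T. (2019), The middle-scale asymptotics of Wishart matrices, \emph{Annals of Statistics} 47, 2639--2670.
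\item Davidson, K. R. and Szarek, S. J. (2001), Local operator theory, random matrices and Banach spaces, in \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366.
\item Fisher, R. A. (1921), On the ``probable error'' of a coefficient of correlation deduced from a small sample, \emph{Metron} 1, 3--32.
\item Guionnet, A. and Maurel-Segala, E. (2006), Combinatorial aspects of matrix models, \emph{ALEA} 1, 241--279.
\item Guionnet, A. and Shlyakhtenko, D. (2014), Free monotone transport, \emph{Inventiones Mathematicae} 197, 613--661.
\item Jiang, T. and Li, D. (2015), Approximation of rectangular beta-Laguerre ensembles and large deviations, \emph{Journal of Theoretical Probability} 28, 804--847.
\item Kolmogorov, A. N. (1950), Unbiased estimates, \emph{Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya} 14, 303--326.
\item Koltchinskii, V. (2021), Asymptotically efficient estimation of smooth functionals of covariance operators, \emph{Journal of the European Mathematical Society} 23, 765--843.
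\item Le Cam, L. (1986), \emph{Asymptotic Methods in Statistical Decision Theory}, Springer.
\item Lou, M., Bresler, G. and Pananjady, A. (2024), Computationally efficient reductions between some statistical models, arXiv:2402.07717.
\item L\"uscher, M. (2010), Trivializing maps, the Wilson flow and the HMC algorithm, \emph{Communications in Mathematical Physics} 293, 899--919.
\item Moser, J. (1965), On the volume elements on a manifold, \emph{Transactions of the American Mathematical Society} 120, 286--294.
\end{list}}

\appendix

\section{Appendix of Proofs}

We prove three lemmas, then Theorem \ref{thm:general}, and then Theorems \ref{thm:main}--\ref{thm:lower}.

\paragraph{Conventions.}
Gradients refer to the bilinear form $\langle x,z\rangle=\tau(xz)$ on $\Sym_{\mathbb{C}}$, which satisfies $|\langle x,z\rangle|\leq\|x\|\|z\|$. A tuple of matrices is normed by its largest spectral norm. The matrix $G\sim N(0,I/n)$ has density $\varphi(g)\propto\exp\{-\nu\langle g,g\rangle/2\}$. The density of $sG$ is $\varphi_{s}$, and $G_{0},G_{1},\ldots$ are independent copies of $G$.

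We use two bounds from Davidson and Szarek (2001, theorems II.11 and II.13). First, $\Pr(\|G\|>2+t)\leq2e^{-nt^{2}/4}$. Second, for $T\geq n$, the singular values of an $n\times T$ standard Gaussian matrix are within $(1+t)\sqrt{n}$ of $\sqrt{T}$, except with probability $2e^{-nt^{2}/2}$. Fix $\eta_{0}\in(0,\frac{1}{2})$ and put $\delta=\eta_{0}^{n}$. There is then a constant $L=L(\eta_{0})$ such that
\begin{equation}\label{eq:tails}
\Pr(\|G\|>L-1)\leq\delta,\qquad
\Pr\bigl(\|\Sigma^{-1/2}S\Sigma^{-1/2}-I\|>(L-1)\sqrt{n/T}\bigr)\leq\delta .
\end{equation}

The letter $c$ denotes constants that may depend on $\eta_{0}$ and on the constants in the statement being proved, but never on $n$, $T$, $k$, or $\eps$. ``Small $\eps$'' means $0<\eps\leq1/c$. For $1\leq k\leq n$ we set
\[
\err=\delta+n^{2}(c\eps)^{k+1},
\]
and the constant implied by $O(\err)$ is absolute. If $k=n$ and $\eps$ is small, then $\err\leq2\delta$. By taking $\eta_{0}$ to be a small absolute multiple of $\eta$, it therefore suffices to prove Theorem \ref{thm:general} with errors $O(\err)$.

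\paragraph{Formal series.}
Consider a formal series $W=\sum_{j\geq1}\eps^{j}W_{j}$ whose coefficients are complex polynomials in at most three symmetric matrices. We call it \emph{$A$-bounded} if $\deg W_{j}\leq j+2$ for all $j$ and
\begin{equation}\label{eq:bounded}
\|\nabla W_{j}\|\leq A^{j}\quad\text{on the complex unit ball, for }j\leq n .
\end{equation}
Expectations of formal series are taken coefficient by coefficient. We write $W^{[k]}$ for the sum of the first $k$ terms at a numerical value of $\eps$.

If a vector-valued polynomial $f$ has degree at most $m$, the maximum principle for $\zeta\mapsto\zeta^{m}f(w/\zeta)$ with $\|w\|=1$ gives
\begin{equation}\label{eq:growth}
\|f(w)\|\leq\max(1,\|w\|)^{m}\sup_{\|u\|\leq1}\|f(u)\|\qquad\text{for all }w .
\end{equation}
So sums, and linear substitutions with bounded scalar coefficients, preserve $A$-boundedness after a change of $A$.

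\begin{lem}\label{lem:integral}
Let $W(g,y)$ be $A$-bounded, and define the formal series $\overline{W}(y)$ by $e^{-\nu\overline{W}(y)}=\E e^{-\nu W(G,y)}$.
\begin{enumerate}
\item[(a)] $\overline{W}$ is $A'$-bounded, where $A'$ depends only on $A$.
\item[(b)] Let $W$ and $y$ be real, $\|y\|\leq R$, and $L\leq L'\leq2L$. For small $\eps$,
\[
\E\bigl[e^{-\nu W^{[k]}(G,y)}1_{\{\|G\|\leq L'\}}\bigr]=\exp\bigl\{-\nu\overline{W}^{[k]}(y)+O(\err)\bigr\}.
\]
\end{enumerate}
\end{lem}

\noindent\textbf{Proof.} \emph{Step 1: a recursion.} Let $P_{t}f(g)=\E f(e^{-t}g+\sqrt{1-e^{-2t}}\,G)$ be the Ornstein--Uhlenbeck semigroup. Its generator is $-\mathcal{L}$, where $\mathcal{L}f=\langle g,\nabla_{g}f\rangle-\nu^{-1}\operatorname{div}\nabla_{g}f$. For $j=1,2,\ldots$ define
\begin{equation}\label{eq:recursion}
\phi_{j}=jW_{j}-\sum_{i=1}^{j-1}\langle\nabla_{g}W_{i},\nabla_{g}\psi_{j-i}\rangle,\qquad
U_{j}(y)=\frac{\E\phi_{j}(G,y)}{j},\qquad
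\psi_{j}=\int_{0}^{\infty}P_{t}(\phi_{j}-jU_{j})\,\mathrm{d}t .
\end{equation}
By induction, these are polynomials in $(g,y)$ of degree at most $j+2$, and $\mathcal{L}\psi_{j}=\phi_{j}-jU_{j}$. With $\psi=\sum_{j}\eps^{j-1}\psi_{j}$ and $U=\sum_{j}\eps^{j}U_{j}$, this says
\begin{equation}\label{eq:poisson}
\mathcal{L}\psi+\langle\nabla_{g}W,\nabla_{g}\psi\rangle=\partial_{\eps}W-\partial_{\eps}U .
\end{equation}
Multiply by $e^{-\nu(W-U)}$ and take expectations. The left side vanishes, because $\E[f\mathcal{L}\psi]=\nu^{-1}\E\langle\nabla_{g}f,\nabla_{g}\psi\rangle$. Hence $\E e^{-\nu(W-U)}=1$, that is, $U=\overline{W}$.

\emph{Step 2: bounds.} Fix a complex $y$ with $\|y\|\leq1$, and let $D$ denote differentiation in $g$. For a polynomial $f$ with values in a normed space and $p\geq1$, put
\[
[f]_{p}=\sum_{r\geq0}\frac{1}{r!}\bigl(\E\|D^{r}f(G,y)\|^{p}\bigr)^{1/p},
\]
where $\|D^{r}f\|$ is the norm of a multilinear map on $(\Sym_{\mathbb{C}},\|\cdot\|)$. For a bilinear product of norm at most one, the Leibniz rule and H\"older's inequality give $[f_{1}f_{2}]_{p}\leq[f_{1}]_{p_{1}}[f_{2}]_{p_{2}}$ when $1/p=1/p_{1}+1/p_{2}$.

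We have $D^{r}P_{t}=e^{-rt}P_{t}D^{r}$, $\nabla_{g}P_{t}=e^{-t}P_{t}\nabla_{g}$, and $\nabla_{y}P_{t}=P_{t}\nabla_{y}$. By Jensen's inequality, $P_{t}$ is a contraction on vector-valued $L^{p}$. Write $\nabla=(\nabla_{g},\nabla_{y})$ and integrate over $t$ in (\ref{eq:recursion}). For $r\geq0$ this gives
\[
\|D^{r}\nabla_{g}\psi_{j}\|_{L^{p}}\leq\frac{\|D^{r}\nabla\phi_{j}\|_{L^{p}}}{r+1},\qquad
\|D^{r+1}\nabla\psi_{j}\|_{L^{p}}\leq\frac{\|D^{r+1}\nabla\phi_{j}\|_{L^{p}}}{r+1}.
\]
Divide by $r!$ and sum to obtain
\begin{equation}\label{eq:gain}
[\nabla_{g}\psi_{j}]_{p}\leq[\nabla\phi_{j}]_{p},\qquad[D\nabla\psi_{j}]_{p}\leq[\nabla\phi_{j}]_{p}.
\end{equation}
The second inequality gains a derivative, which is what prevents factorial growth in $j$.

Cauchy's estimate on a polydisc gives $\|D^{r}f(g)\|\leq(r/6)^{r}\sup_{\|h\|\leq6}\|f(g+h)\|$, and $(r/6)^{r}\leq2^{-r}r!$. We apply this to $f=\nabla W_{i}$ with $i\leq n$. By (\ref{eq:growth}), the supremum is at most $A^{i}(6+\|g\|)^{i+1}$. The tail bound for $G$ shows that the $L^{2n}$ norm of $\|G\|$ is bounded by an absolute constant. Since $(i+1)n/i\leq2n$, it follows that
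\[
[\nabla W_{i}]_{n/i}\leq A_{1}^{i},\qquad[D\nabla W_{i}]_{n/i}\leq A_{1}^{i},
\]
where $A_{1}$ depends only on $A$.

By the symmetry of second derivatives,
\[
\nabla\langle\nabla_{g}W_{i},\nabla_{g}\psi_{l}\rangle=(D\nabla W_{i})[\nabla_{g}\psi_{l}]+(D\nabla\psi_{l})[\nabla_{g}W_{i}].
\]
Let $u_{j}=[\nabla\phi_{j}]_{n/j}$ for $j\leq n$. From (\ref{eq:recursion}) and (\ref{eq:gain}), with H\"older exponents $n/i$ and $n/(j-i)$,
\[
u_{j}\leq jA_{1}^{j}+2\sum_{i=1}^{j-1}A_{1}^{i}u_{j-i}.
\]
Induction gives $u_{j}\leq(5A_{1})^{j}$. Since $\|\nabla U_{j}(y)\|\leq u_{j}$, part (a) follows.

We also need a pointwise bound. By Taylor's formula and (\ref{eq:gain}),
\[
\E\sup_{\|h\|\leq1}\|\nabla_{g}\psi_{j}(G+h,y)\|\leq u_{j}.
\]
Because $\Pr(\|G\|\leq4)>1/4$, there is a $g_{0}$ with $\|g_{0}\|\leq4$ at which the supremum is at most $4u_{j}$. Apply (\ref{eq:growth}), first in $g$ about $g_{0}$ and then in $(g,y)$. We get
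\begin{equation}\label{eq:pointwise}
\|\nabla_{g}\psi_{j}(g,y)\|\leq c^{j}\qquad\text{for }\|g\|\leq2L+2,\quad\|y\|\leq R,\quad j\leq n .
\end{equation}

\emph{Step 3: a change of variables.} For $0\leq t\leq\eps$ put $W_{(t)}=\sum_{j\leq k}t^{j}W_{j}$, $U_{(t)}=\sum_{j\leq k}t^{j}U_{j}$, and $\psi_{(t)}=\sum_{j\leq k}t^{j-1}\psi_{j}$. These satisfy (\ref{eq:poisson}) up to the remainder
\[
\sum_{i,j\leq k,\ i+j>k}t^{i+j-1}\langle\nabla_{g}W_{i},\nabla_{g}\psi_{j}\rangle,
\]
which is at most $c(ct)^{k}$ in absolute value on the set in (\ref{eq:pointwise}). Let $\Phi_{t}$ be the flow of the real vector field $-\nabla_{g}\psi_{(t)}$. For small $\eps$, the forward and backward flows move each point with $\|g\|\leq2L+1$ by at most one. Along the flow, Liouville's formula gives
\[
\frac{\mathrm{d}}{\mathrm{d}t}\log\Bigl[\varphi(\Phi_{t})\,e^{-\nu W_{(t)}(\Phi_{t},y)}\det D\Phi_{t}\Bigr]
=\nu\bigl[\mathcal{L}\psi_{(t)}+\langle\nabla_{g}W_{(t)},\nabla_{g}\psi_{(t)}\rangle-\partial_{t}W_{(t)}\bigr].
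\]
The integral of the right side over $[0,\eps]$ is $-\nu U^{[k]}(y)+O(\err)$. After the change of variables $\Phi_{\eps}$, the expectation in (b) is therefore $\exp\{-\nu U^{[k]}(y)+O(\err)\}$ times the Gaussian probability of $\Phi_{\eps}^{-1}\{\|g\|\leq L'\}$. This set contains $\{\|g\|\leq L-1\}$, so its probability is at least $1-\delta$. \hfill$\square$

\begin{defn}
A family of distributions $Q_{\theta}$ on $\Sym$, indexed by $\|\theta\|\leq R$, is \emph{nearly Gaussian} with slope $b$ and exponent $B(z,\theta)$ if the following conditions hold.
\begin{enumerate}
\item[(N1)] $B$ is a real $A$-bounded series, (\ref{eq:bounded}) holds for all $j$, and $B_{j}(0)=0$. On $\{\|z-b\theta\|\leq2L\}$, the density of $Q_{\theta}$ is $\lambda_{Q}\,\varphi(z-b\theta)e^{-\nu B(z,\theta)}$, where $\lambda_{Q}$ does not depend on $\theta$.
\item[(N2)] $Q_{\theta}(\|z-b\theta\|>L)\leq\delta$.
\item[(N3)] The formal series $\E e^{-\nu B(b\theta+G,\theta)}$ does not depend on $\theta$. We denote it by $e^{-\nu\beta_{Q}}$.
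\end{enumerate}
\end{defn}

For small $\eps$, the series in (N1) converges on the stated set, and $\nu|B-B^{[k]}|\leq\err$ there. Integrate the density over $\{\|z-b\theta\|\leq L\}$ and use Lemma \ref{lem:integral}(b) and (N2). This gives
\begin{equation}\label{eq:lambda}
\log\lambda_{Q}=\nu\beta_{Q}^{[k]}+O(\err).
\end{equation}

\begin{lem}\label{lem:kernel}
Let $P_{\theta}$ be nearly Gaussian with slope one and an exponent of the form $a(x)+\bar{a}(\theta)$. Let $Q_{\theta}$ be nearly Gaussian with slope $b\in[0,1)$ and exponent $B$. For small $\eps$, a randomized function maps $x\sim P_{\theta}$ to $z\approx_{O(\err)}Q_{\theta}$ for all $\|\theta\|\leq R$.
\end{lem}

\noindent\textbf{Proof.} Let $s=\sqrt{1-b^{2}}$ and $\tilde{B}(z,\theta)=B(z,\theta)-\bar{a}(\theta)$. With $\mathrm{i}=\sqrt{-1}$, define the formal series $J$ by
\begin{equation}\label{eq:J}
e^{-\nu J(x,z)}=\E\exp\Bigl\{-\nu\tilde{B}\Bigl(z,\frac{x-bz+\mathrm{i}sG}{s^{2}}\Bigr)\Bigr\}.
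\end{equation}
It is real by the symmetry of $G$, and it is $c$-bounded by Lemma \ref{lem:integral}(a). Given $x$, draw $z$ from the density
\begin{equation}\label{eq:kernel}
\frac{1}{Z(x)}\,\varphi_{s}(z-bx)\exp\bigl\{-\nu[J^{[k]}(x,z)-a^{[k]}(x)]\bigr\}\,1_{\{\|z-bx\|\leq2Ls\}},
\end{equation}
where $Z(x)$ is the normalizing constant. This rule does not involve $\theta$.

We first derive two formal identities. Multiplying $G_{1}+\mathrm{i}G_{2}$ by a complex number of modulus one does not change its distribution. So $\E f(m+t(G_{1}+\mathrm{i}G_{2}))=f(m)$ for every polynomial $f$ and real $t$. Applied to (\ref{eq:J}), this gives
\begin{equation}\label{eq:id1}
\E e^{-\nu J(s^{2}\theta+bz+sG,\,z)}=e^{-\nu\tilde{B}(z,\theta)}.
\end{equation}
It also shows that Gaussian smoothing is injective on polynomials. Completing the square gives
\begin{equation}\label{eq:bayes}
\varphi(x-\theta)\,\varphi_{s}(z-bx)=\varphi(z-b\theta)\,\varphi_{s}(x-s^{2}\theta-bz).
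\end{equation}
Put $\zeta(x)=\E e^{-\nu J(x,bx+sG)}$. By (\ref{eq:bayes}), (\ref{eq:id1}), and (N3) for $Q_{\theta}$, we have $\E\zeta(\theta+G)=e^{\nu\bar{a}(\theta)-\nu\beta_{Q}}$. By (N3) for $P_{\theta}$, we have $\E e^{-\nu a(\theta+G)}=e^{\nu\bar{a}(\theta)-\nu\beta_{P}}$. Injectivity now yields
\begin{equation}\label{eq:id2}
\E e^{-\nu[J(x,bx+sG)-a(x)]}=e^{-\nu(\beta_{Q}-\beta_{P})}.
\end{equation}

We turn to the actual distributions. Lemma \ref{lem:integral}(b), (\ref{eq:id2}), and (\ref{eq:lambda}) show that
\[
Z(x)=(\lambda_{P}/\lambda_{Q})\,e^{O(\err)}\qquad\text{for }\|x\|\leq R+2L .
\]
Fix $z$ with $\|z-b\theta\|\leq L$, and consider inputs $x=s^{2}\theta+bz+sg$ with $\|g\|\leq L$. Then
\[
x-\theta=b(z-b\theta)+sg,\qquad(z-bx)/s=s(z-b\theta)-bg,
\]
and both have norm at most $2L$. So (N1) applies to $x$, and the indicator in (\ref{eq:kernel}) is one. Integrating over these inputs only and using (\ref{eq:bayes}), the density of the output at $z$ is at least
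\[
\lambda_{Q}\,\varphi(z-b\theta)\,e^{-\nu\bar{a}(\theta)+O(\err)}\,
\E\bigl[e^{-\nu J^{[k]}(s^{2}\theta+bz+sG,\,z)}1_{\{\|G\|\leq L\}}\bigr].
\]
By Lemma \ref{lem:integral}(b) and (\ref{eq:id1}), this equals $\lambda_{Q}\,\varphi(z-b\theta)e^{-\nu B(z,\theta)+O(\err)}$. The output density is thus at least $1-O(\err)$ times the density of $Q_{\theta}$, on a set of $Q_{\theta}$-probability at least $1-\delta$. \hfill$\square$

\medskip
Let $\mathcal{W}_{\theta}$ be the distribution of $x=(S-I)/\eps$ when $\eps=\sqrt{n/T}$ and $\Sigma^{-1}=I-\eps\theta$. For a map $f$ that is $M$-regular at zero, put
\[
r_{f}(\theta)=\eps^{-1}\{f(\eps\theta)-f(0)\}-Df(0)\theta .
\]

\begin{lem}\label{lem:three}
Fix positive constants $R$, $M$, $\sigma$, and $\sigma'$. For small $\eps$, randomized functions perform each of the following conversions with error $O(\err)$, for all $\|\theta\|\leq R$:
\begin{enumerate}
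\item[(a)] from $\mathcal{W}_{\theta}$ to $\theta+\sigma G$, if $\sigma>1$;
\item[(b)] from $\theta+\sigma G$ to $\mathcal{W}_{\theta}$, if $\sigma<1$;
\item[(c)] from $\theta+\sigma G$ to $r_{f}(\theta)+\sigma'G$.
\end{enumerate}
\end{lem}

\noindent\textbf{Proof.} The family $b\theta+G$ is nearly Gaussian with exponent zero.

We check that $\mathcal{W}_{\theta}$ is nearly Gaussian with slope one. The density of $S$ is a constant times
\[
(\det S)^{(T-n-1)/2}(\det\Sigma)^{-T/2}\exp\{-\tfrac{T}{2}\tr\Sigma^{-1}S\},
\]
and substitution gives the exponent (\ref{eq:wishart}). Its $j$th coefficient is a combination of $\tau(x^{j})/j$, $\tau(x^{j+2})/(j+2)$, and $\tau(\theta^{j+2})/(j+2)$, with weights at most two in absolute value. Since $\nabla\tau(x^{j})=jx^{j-1}$, (N1) holds. Condition (N2) follows from (\ref{eq:tails}) and $\|\Sigma-I-\eps\theta\|\leq c\eps^{2}$. For (N3), the integral of $\varphi(x-\theta)e^{-\nu[a(x)+\bar{a}(\theta)]}$ over $\{I+\eps x\succ0\}$ is $1/\lambda_{P}$, which is free of $\theta$. Let $T\to\infty$ with $n$ and $\theta$ fixed. By Laplace's method, the series in (N3) is the asymptotic expansion of this integral, so its coefficients are free of $\theta$ too.

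Part (a) is now Lemma \ref{lem:kernel} with $b=1/\sigma$. For (b), divide the input by $\sigma$ and use the parameter $\theta/\sigma$. In this parameter, $\mathcal{W}_{\theta}$ has slope $\sigma<1$.

For (c), we may replace $f(u)$ by $f(\sigma u)/\sigma'$ and assume that $\sigma=\sigma'=1$. Let $f_{j}$ be the homogeneous Taylor polynomial of $f$ of degree $j$, so that $r_{f}=\sum_{j\geq1}\eps^{j}f_{j+1}$. The family $r_{f}(\theta)+G$ has slope zero and exponent
\[
B=-\langle z,r_{f}\rangle+\tfrac{1}{2}\langle r_{f},r_{f}\rangle .
\]
Its $j$th coefficient has degree $j+2$. By regularity and Cauchy's estimate, $f_{j}$ and $(Df_{j})^{*}$ have norms at most $c^{j}$ on the unit ball, which gives (N1). For small $\eps$ we have $\|r_{f}\|\leq1$, which gives (N2). The series in (N3) is identically one, by the formula for the Gaussian moment generating function. So Lemma \ref{lem:kernel} applies. \hfill$\square$

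\medskip
We will also \emph{split} Gaussian observations. Given $Y\sim N(\vartheta,\Omega)$ with $\Omega$ known, and positive weights $\alpha_{i}$ that sum to one, we can generate independent $Y_{i}\sim N(\vartheta,\Omega/\alpha_{i})$. Indeed, their conditional distribution given $\sum_{i}\alpha_{i}Y_{i}=Y$ does not involve $\vartheta$. Similarly, the sample can be regenerated from $S$ as $\sqrt{T}\,Q_{S}O$, where $Q_{S}$ is the Cholesky factor of $S$ and $O$ is a uniformly distributed $n\times T$ matrix with orthonormal rows. Total variation errors add under composition. If a step below is undefined for some input, the procedure returns a fixed value.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:general}.} (a) Fix a small $\alpha>0$. Let $S_{0}$ be the sample covariance matrix of the first $\lceil\alpha T\rceil$ observations, with Cholesky factorization $S_{0}=QQ'$. Let $S_{1}$ be that of the remaining $T_{1}$ observations. Put $\eps=\sqrt{n/T_{1}}$ and
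\[
x=\frac{Q^{-1}S_{1}Q'^{-1}-I}{\eps},\qquad\theta=\frac{I-Q'\Sigma^{-1}Q}{\eps},\qquad f(u)=F\bigl(Q(I-u)^{-1}Q'\bigr).
\]
Given $S_{0}$, the map $f$ is known, $x\sim\mathcal{W}_{\theta}$, and $f(\eps\theta)=F(\Sigma)$. By (\ref{eq:tails}), with probability at least $1-\delta$ we have $\|\theta\|\leq L/\sqrt{\alpha}$ and $\|S_{0}-\Sigma\|\leq c\eps$. We condition on such an $S_{0}$. For small $\eps$, the map $f$ is then $c$-regular at zero.

Use Lemma \ref{lem:three}(a) to convert $x$ to $\theta+(1-\alpha)^{-1/2}G$, and split the result into
\[
z_{1}=\theta+(1-2\alpha)^{-1/2}G_{1},\qquad z_{2}=\theta+\alpha^{-1/2}G_{2}.
\]
Use Lemma \ref{lem:three}(c) to convert $z_{2}$ to $z_{3}=r_{f}(\theta)+\alpha^{1/2}G_{3}$. Define
\[
\tilde{F}=f(0)+\eps Df(0)z_{1}+\eps z_{3},\qquad
\tilde{V}=\frac{T}{T_{1}}\Bigl(\frac{Df(0)Df(0)^{*}}{1-2\alpha}+\alpha I\Bigr).
\]
Since $\eps G\sim N(0,I/T_{1})$, we have $\tilde{F}\approx_{O(\err)}N(F(\Sigma),\tilde{V}/T)$ given $S_{0}$.

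Moreover, $Df(0)Df(0)^{*}=V_{F}(S_{0})$. By Appendix B, $\|V_{F}(\Sigma)\|\leq M^{4}$ and $\|V_{F}(S_{0})-V_{F}(\Sigma)\|\leq c\eps$. Choose $\alpha$ small in terms of $M$ and $\eta$, and then $K$ large. Then $\|\tilde{V}-V_{F}(\Sigma)\|\leq\eta$, which proves the first assertion. If $V\succeq V_{F}(\Sigma)+\eta I$, then $V\succeq\tilde{V}$. Adding independent $N(0,(V-\tilde{V})/T)$ noise proves the second.

(b) Put $\eps=\sqrt{n/T}$, $\alpha=\eta/4$, and $\sigma^{2}=M/\alpha$. Split $Y$ into $Y_{0},Y_{1},Y_{2}$ with weights $\alpha,1-2\alpha,\alpha$. Since $V\preceq MI$, we can add independent noise so that $Y_{i}=\vartheta+\eps\sigma G_{i}$ for $i=0,2$. Let $\theta=(\vartheta-Y_{0})/\eps$. We condition on a $Y_{0}$ with $\|\theta\|\leq\sigma L$, which has probability at least $1-\delta$. Write $\Psi(Y_{0})=QQ'$ and
\[
f(u)=I-Q'\Psi(Y_{0}+u)^{-1}Q,\qquad\xi=f(\eps\theta)/\eps=Df(0)\theta+r_{f}(\theta).
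\]
The map $f$ is $c$-regular at zero, $\|\xi\|\leq c$, and $Df(0)^{*}Df(0)=\mathcal{I}(Y_{0})$. By Appendix B, $\|\mathcal{I}(Y_{0})-\mathcal{I}(\vartheta)\|\leq c\eps$.

Lemma \ref{lem:three}(c) converts $(Y_{2}-Y_{0})/\eps$ to $r_{f}(\theta)+\sqrt{\eta/8}\,G_{3}$. Add $Df(0)(Y_{1}-Y_{0})/\eps$. Up to an error $O(\err)$, the sum is Gaussian with mean $\xi$ and the known covariance
\[
\frac{1}{n}\Bigl(\frac{Df(0)VDf(0)^{*}}{1-2\alpha}+\frac{\eta}{8}I\Bigr)
\preceq\frac{1}{n}\Bigl(\frac{1-\eta+c\eps}{1-\eta/2}+\frac{\eta}{8}\Bigr)I
\preceq\frac{1-\eta/4}{n}\,I .
\]
Add noise to obtain $\xi+\sqrt{1-\eta/4}\,G$, and convert this to $x\sim\mathcal{W}_{\xi}$ by Lemma \ref{lem:three}(b). Up to an error $O(\err)$, the matrix $Q(I+\eps x)Q'$ is a sample covariance matrix from the population covariance $Q(I-\eps\xi)^{-1}Q'=\Psi(\vartheta)$. Regenerate the sample from it. \hfill$\square$

\medskip
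Below, $\dg Z$ is the diagonal part of $Z$ and $\off Z=Z-\dg Z$. We use the maps
\begin{equation}\label{eq:maps}
F(\Sigma)=\off\log\bigl\{(\dg\Sigma)^{-1/2}\Sigma(\dg\Sigma)^{-1/2}\bigr\},\qquad\Psi(\vartheta)=C(\vecl\vartheta).
\end{equation}

\noindent\textbf{Proof of Theorem \ref{thm:main}.} By Appendix B, $F$ is $M$-regular at each $C\in\mathcal{C}_{\kappa}$, with $M=M(\kappa)$. Apply Theorem \ref{thm:general}(a) with $\Sigma=C$, extending $V$ by the identity on the diagonal coordinates, and discard the diagonal of the output. The operator $\tilde{V}$ does not couple diagonal and off-diagonal coordinates.

It remains to remove the dependence on the variances. The procedure uses the data only through $x$ and $f$. Multiplying the observations by a positive diagonal matrix $\Lambda$ replaces $Q$ by $\Lambda Q$, and this changes neither $x$ nor $f$. We may therefore regenerate the sample from $\hat{C}$ instead of $S$. The result is a randomized function of $\hat{C}$, whose distribution depends only on $C$. \hfill$\square$

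\medskip
\noindent\textbf{Proof of Theorem \ref{thm:emulate}.} By Appendix B, $\Psi$ is $M$-regular at $\vartheta=\off\log C$, with $M=M(\kappa)$. Apply Theorem \ref{thm:general}(b), extending $V$ by zero on the diagonal coordinates. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:plugin}.} Let $\eps=\sqrt{n/T}$.

(i) Put $f(u)=F(C^{1/2}(I+u)C^{1/2})$. By (\ref{eq:known}), we may replace $F(S)$ by $f(\eps G)$ and restrict attention to $\|G\|\leq4$. By Appendix B, $Df(0)$ has a right inverse $\Pi$ on the matrices with zero diagonal, and $\Pi$ is bounded in the Frobenius norm. Hence
\[
f(\eps G)=f(0)+\eps Df(0)\{G+h(G)\},\qquad h=\Pi r_{f}.
\]
Extend $h$ beyond $\{\|g\|\leq4\}$ by composing it with the Frobenius projection onto this convex set. In coordinates where $G$ is standard Gaussian, $|h|\leq cn\eps$ and $h$ is $c\eps$-Lipschitz. By a change of variables and integration by parts, the Kullback--Leibler divergence of $G+h(G)$ from $G$ is
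\[
\E\bigl[\tfrac{1}{2}|h|^{2}+\tr Dh-\log\det(I+Dh)\bigr]\leq cn^{2}\eps^{2}=cn^{3}/T .
\]
The claim follows from Pinsker's inequality.

(ii) Suppose that $\hat{\gamma}\approx_{o(1)}N(\mu,\Omega)$ along a subsequence. Changing the signs of some variables acts on $\hat{\gamma}$ by a diagonal sign matrix $\Lambda$ and preserves its distribution. So $N(\Lambda\mu,\Lambda\Omega\Lambda)$ is within $o(1)$ of $N(\mu,\Omega)$. Comparing medians of linear forms gives $|u'(\Lambda\mu-\mu)|\leq o(1)\sqrt{u'\Omega u}$, uniformly in $u$ and $\Lambda$. The average of $\Lambda$ over all sign changes is zero, so $|u'\mu|\leq o(1)\sqrt{u'\Omega u}$. It follows that the distributions of $\hat{\gamma}$ and $-\hat{\gamma}$ are within $o(1)$ of each other. The same then holds for $Z$ and $-Z$, where
\[
Z=\eps^{-3}\tr\{(\off\log\hat{C})^{3}\}.
\]

We show that this is false. Put $E=\hat{C}-I$. If $\|S-I\|\leq\frac{1}{2}$, then $\|E\|\leq4\|S-I\|$, and $\|E\|\leq n$ always. The singular value bound therefore gives $\E\|E\|^{8}\leq c\eps^{8}$, and it shows that $\mathcal{G}=\{\|E\|\leq c\eps\}$ has probability at least $1-2e^{-n}$. On $\mathcal{G}$,
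\[
\eps^{3}Z=\tr E^{3}-\tfrac{3}{2}\tr\{(\off E^{2})^{2}\}+O(n\eps^{5}).
\]
The matrix $\hat{C}$ is the Gram matrix of $n$ independent uniform unit vectors in $\mathbb{R}^{T}$. Thus $\E[E_{12}E_{23}E_{31}]=\E[E_{12}^{2}E_{23}^{2}]=T^{-2}$ and $\E[E_{12}E_{23}E_{34}E_{41}]=T^{-3}$. The first two terms above have total expectation
\[
-\frac{n(n-1)(n-2)}{2T^{2}}\Bigl(1+\frac{3(n-3)}{T}\Bigr).
\]
Using the Cauchy--Schwarz inequality off $\mathcal{G}$, we obtain $\E[Z1_{\mathcal{G}}]=-\frac{1}{2}n\eps(1+o(1))+o(1)$.

On $\mathcal{G}$ we have $|Z|\leq cn$, and $Z$ is a Lipschitz function of the unit vectors with constant $c\eps^{-3}\sqrt{n}\,\eps^{2}=c\sqrt{T}$. Extend it to a function $\tilde{Z}$ with the same two bounds. The Poincar\'e inequality on a product of spheres gives $\operatorname{var}\tilde{Z}\leq c$. Since $T=O(n^{3})$, the product $n\eps$ is bounded below, so $\limsup\E\tilde{Z}<0$.

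Pass to a further subsequence on which $\E\tilde{Z}$ has a limit. If the limit is $-\infty$, then $\Pr(Z<0)\to1$. If it is finite, then $\tilde{Z}$ is bounded in $L^{2}$, and asymptotic symmetry would force the limit to be zero. Both cases give a contradiction. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:lower}.} Fix $y_{0}\in(0,y)$ and put $m=\lfloor y_{0}T\rfloor$, $a=T^{-1/2}$, and $\beta=T^{-3/4}$. We define two models, indexed by $\pm$, for one observation $(x_{1},\ldots,x_{n})$. The pair $(x_{1},x_{2})$ has unit variances and correlation $\pm a$. For $3\leq j\leq m+2$,
\[
x_{j}=\sigma_{j}\beta\,w_{\pm}+\sqrt{1-\beta^{2}}\,e_{j},\qquad w_{\pm}=\frac{x_{1}\mp x_{2}}{\sqrt{2-2a}},
\]
where the $\sigma_{j}$ are signs. The $e_{j}$ and the remaining coordinates are independent standard normal variables. For every choice of signs, $E=C-I$ satisfies $\|E\|=O(T^{-1/4})$, and
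\[
[\log C]_{12}=E_{12}-\tfrac{1}{2}[E^{2}]_{12}+O(T^{-3/4})=\pm\bigl(a+\tfrac{1}{4}m\beta^{2}\bigr)+O(T^{-3/4}).
\]
So $\sqrt{T}\gamma_{1}(C)\to\pm\mu$, where $\mu=1+y_{0}/4$.

Let $P_{\pm}$ be the distribution of the sample when the signs are drawn independently and uniformly, once for all $T$ observations. We bound $\mathrm{KL}(P_{+}\|P_{-})$ by the chain rule. The first two variables contribute $2Ta^{2}/(1-a^{2})\to2$. Given these, the $m$ series $x_{j}/\sqrt{1-\beta^{2}}\in\mathbb{R}^{T}$ are independent, with distribution
\[
M_{u_{\pm}}=\tfrac{1}{2}N(u_{\pm},I)+\tfrac{1}{2}N(-u_{\pm},I),\qquad u_{\pm}=\beta w_{\pm}/\sqrt{1-\beta^{2}}\in\mathbb{R}^{T}.
\]
The density of $M_{u}$ relative to $N(0,I)$ is $e^{-|u|^{2}/2}\cosh(u'x)$. A Taylor expansion in the plane spanned by $u$ and $w$ gives
\[
\mathrm{KL}(M_{u}\|M_{w})\leq\tfrac{1}{4}\tr\{(uu'-ww')^{2}\}+c(|u|+|w|)^{6}
\]
for $|u|+|w|\leq1$. The bound $\mathrm{KL}\leq|u-w|^{2}/2$ extends it to all $u$ and $w$. Under $P_{+}$, the series $w_{+}$ and $w_{-}$ are independent, and their elements have variances $1+o(1)$. The expected bound is therefore $(\frac{1}{2}+o(1))/T$. Hence
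\[
\limsup\mathrm{KL}(P_{+}\|P_{-})\leq2+y_{0}/2=2\mu .
\]

Suppose that $V_{11}\to v<\infty$ along a subsequence. Under $P_{\pm}$, the variable $\sqrt{T}\tilde{\gamma}_{1}$ converges in distribution to $N(\pm\mu,v)$. The divergence does not increase under randomized functions, and it is lower semicontinuous under weak convergence. Therefore $2\mu^{2}/v\leq2\mu$, that is, $v\geq1+y_{0}/4$. Let $y_{0}\uparrow y$. \hfill$\square$

\section{Regularity of the Parameterization}

\paragraph{Euclidean bounds.}
Suppose that a linear map $\mathcal{A}$ on $\Sym$ and its adjoint both have norm at most $M$ with respect to the spectral norm. Then the eigenvalues of $\mathcal{A}^{*}\mathcal{A}$ are at most $M^{2}$, so $\mathcal{A}$ has norm at most $M$ with respect to the Frobenius norm. For a regular map we apply this to $DF(Z)$ and, using Cauchy's estimate, to $DF(Z)-DF(\Sigma)$. As an operator for the Frobenius norm, $DF(Z)$ is thus bounded by $M$ and differs from $DF(\Sigma)$ by at most $c\|Z-\Sigma\|$ near $\Sigma$. The bounds on $V_{F}$ and $\mathcal{I}$ used above follow, as does the Lipschitz bound on $r_{f}$.

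\paragraph{The map $F$ in (\ref{eq:maps}).}
The projection $\dg$ is self-adjoint and contracts the spectral norm. Near a matrix with eigenvalues in $[1/\kappa,\kappa]$, the functions $\log Z$, $Z^{-1}$, and $Z^{-1/2}$ are Cauchy integrals of $(\zeta I-Z)^{-1}$ over a contour that depends only on $\kappa$. Their derivatives are integrals of the self-adjoint maps $h\mapsto(\zeta I-Z)^{-1}h(\zeta I-Z)^{-1}$, which are bounded in terms of $\kappa$. The product and chain rules show that $F$ is $M(\kappa)$-regular on $\mathcal{C}_{\kappa}$.

If $h$ has zero diagonal, then $DF(C)h=\off(D\log(C)h)$, and $\tr\{h\,D\log(C)h\}\geq\tr(h^{2})/\kappa$. So $DF(C)$ has a right inverse of Frobenius operator norm at most $\kappa$. This bounds $V_{\gamma}(C)$ from below. Finally, $V_{\gamma}(I)=I$ and $\mathcal{C}_{\kappa}$ is convex, which gives $\|V_{\gamma}(C)-I\|\leq c\|C-I\|$.

\paragraph{The map $\Psi$ in (\ref{eq:maps}).}
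Identify diagonal matrices with vectors, so that the spectral norm becomes the maximum norm. Let $C\in\mathcal{C}_{\kappa}$ and $\|H(C)^{-1}\|_{\infty}\leq\kappa$. For $E\in\Sym_{\mathbb{C}}$, consider the map
\[
Y\mapsto Y-H(C)^{-1}\{\dg\exp(\log C+E+Y)-I\}
\]
on complex diagonal matrices. At $E=Y=0$, both its value and its derivative in $Y$ vanish. The first two derivatives of $\exp$ are bounded in the spectral norm on bounded sets. Hence there are constants $c_{1},c_{2}>0$, depending only on $\kappa$, such that the map is a $\frac{1}{2}$-contraction of $\{\|Y\|\leq c_{1}\}$ whenever $\|E\|<c_{2}$.

Its fixed point $Y(E)$ is holomorphic in $E$ and real for real $E$. Because $\gamma(\cdot)$ is a bijection,
\[
\Psi(\off\log C+E)=\exp(\log C+E+Y(E)).
\]
Let $\mathcal{A}$ be the derivative of $\exp$ at this argument, and let $H_{E}=\dg\mathcal{A}\dg$, viewed as an operator on diagonal matrices. Then $\|H_{E}^{-1}\|_{\infty}\leq2\kappa$ and
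\[
D\Psi=\mathcal{A}-\mathcal{A}\dg H_{E}^{-1}\dg\mathcal{A}.
\]
This operator is self-adjoint and bounded in terms of $\kappa$. So $\Psi$ is $M(\kappa)$-regular.

Finally, the exponential series gives $\|H(C)-I\|_{\infty}\leq e^{\|\log C\|}-1$, so that $\|H(C)^{-1}\|_{\infty}\leq2$ on $\mathcal{C}_{3/2}$. If $C\in\mathcal{C}_{\kappa}$ is block diagonal with blocks of size at most $p$, then so is $H(C)$. Since $H(C)\succeq I/\kappa$, we get $\|H(C)^{-1}\|_{\infty}\leq\kappa\sqrt{p}$.

\end{document}
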